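\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}

\title{Back to Convexity: A One-Inequality Analysis of\\ Cross Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a simpler proof of Achab's convergence theorem for Cross Gradient
Descent (XGD), with the same hypotheses and the same constants. The objective is
non-convex in general, and the original proof handles it through a generalized
convexity inequality with Kullback--Leibler terms. We observe instead that each
iterate is a critical point, hence a minimizer, of an explicit convex function.
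Comparing two values of this function yields an inequality whose sum over the
iterations gives the theorem. The proof needs no intermediate lemma, no divergence,
and no appeal to the inequalities of Gibbs, Jensen or H\"older.
\end{abstract}

\section{Introduction}

Log-concavity is preserved by products but not by sums. As a result, the log-loss
$F=-\log(p_1+\dots+p_S)$ of a mixture can be non-convex even when every component
$p_s$ is log-concave, and the global guarantees of convex optimization
\citep{boyd2004} do not apply to it.

\citet{achab2023} showed that one such guarantee survives if the gradient of $F$ is
replaced by a fixed average of the gradients of the functions $-\log p_s$. The
resulting algorithm, XGD, obeys the classical bound for the subgradient method
\citep{shor1985} against every point of a certain comparison set. This is
Theorem~4.2 of that paper and its main result. We know of no other published proof.
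The later work of \citet{achab2024} uses the same averaged gradients for a
different, minimax problem.

In this note we prove the theorem by working with the reciprocals $1/p_s$, which are
convex and can therefore be added freely. Two classical ideas enter the argument.
Multiplying by the exponential of an affine function is the device of
\citet{montel1928}, who characterized the log-convex functions $f$ of one variable as
those for which $e^{cx}f(x)$ is convex for every real $c$. The final telescoping sum
is that of the subgradient method, and is also how Achab's proof ends. To our
knowledge, the auxiliary function that joins these ideas has not been used before.

\paragraph{Key contributions} The theorem is Achab's; only the proof is new.
\begin{enumerate}
\item We read each XGD update as the statement that the current iterate minimizes an
ordinary convex function.
\item We deduce the full theorem from this minimality. It replaces both the cross
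convexity lemma of \citet{achab2023} and the recursion on squared distances with
which that lemma is combined.
\end{enumerate}

\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean norm on $\R^m$ and
$\Delta_S$ for the set of probability vectors of length $S$. Sums over $s$ or $s'$
run from $1$ to $S$.

\section{Motivation}
\label{sec:motivation}

This section compares approaches and explains where ours comes from. The proof in
Section~\ref{sec:xgd} does not depend on it.

\subsection{The route through posterior weights}

Let $\ell_s=-\log p_s$ and $q_s=p_s/\sum_{s'}p_{s'}$. To compare an iterate $\theta$
with a reference point $\eta$, \citet[Lemma~1 and Theorem~4.2]{achab2023} takes four
steps:
\begin{enumerate}
\item[(a)] an identity relating $F(\theta)-F(\eta)$ to an average of the differences
$\ell_s(\theta)-\ell_s(\eta)$, with Kullback--Leibler corrections;
\item[(b)] the tangent inequality for each $\ell_s$, averaged over $s$;
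\item[(c)] Gibbs' inequality, to discard $D_{\mathrm{KL}}(q(\eta)\,\|\,q(\theta))$;
\item[(d)] a recursion for the squared distance to $\eta$, to eliminate the inner
product produced by (b).
\end{enumerate}
One can shorten this by merging (a) and (c) into the Jensen bound
$F(\theta)-F(\eta)\le\sum_s q_s(\eta)(\ell_s(\theta)-\ell_s(\eta))$, familiar from
the EM algorithm \citep{dempster1977,kunstner2021}. Steps (b) and (d) then remain, so
there are still three separate relations to establish and combine. Below, a single
inequality does the work of all four steps.

\subsection{Passing to reciprocals}

The function
\[
  R(x)=\sum_s\frac{p_s(\eta)\,p_s(\theta)}{p_s(x)}
  \qquad\text{satisfies}\qquad
  R(\theta)=e^{-F(\eta)},\quad R(\eta)=e^{-F(\theta)} .
\]
It thus records the two values that we want to compare, with the points exchanged.
It is also convex, and it stays convex when multiplied by $e^{a}$ for any affine
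function $a$. We may therefore choose the slope of $a$ so that $e^{a}R$ is minimal at
$\theta$. The required slope turns out to be the direction in which XGD moves.

\section{Main assumption}

The setting is that of \citet{achab2023}.

\begin{assumption}[Sum-log-concave model]
\label{ass:slc}
We have $F=-\log\sum_s p_s$, where $p_1,\dots,p_S:\R^m\to(0,\infty)$ are
differentiable and the partial losses $\ell_s=-\log p_s$ are convex.
\end{assumption}

We use only two basic facts about convex functions on $\R^m$
\citep[Sections~3.1 and~3.2]{boyd2004}.
\begin{enumerate}
\item[(C1)] The exponential of a convex function is convex, and so is a linear
combination of convex functions with positive coefficients.
\item[(C2)] A differentiable convex function has a global minimum at any point where
its gradient vanishes.
\end{enumerate}

\section{The cross gradient descent algorithm}
\label{sec:xgd}

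We recall the algorithm, then state and prove its guarantee.

\subsection{Cross gradients}

\begin{definition}[Cross gradient; \citealp{achab2023}]
\label{def:cross}
Under Assumption~\ref{ass:slc}, for $\mu\in\Delta_S$ and $\theta,\eta\in\R^m$, set
\[
  \nabla^{\mu}F(\theta)=\sum_s\mu_s\nabla\ell_s(\theta),
  \qquad
  \nabla^{\eta}F(\theta)=\frac{\sum_s p_s(\eta)\nabla\ell_s(\theta)}{\sum_s p_s(\eta)} .
\]
The comparison set $\mathcal{E}(\mu)$ consists of the points $\eta$ for which the
vector fields $\nabla^{\eta}F$ and $\nabla^{\mu}F$ coincide.
\end{definition}

\paragraph{Cross Gradient Descent (XGD)} From any $\theta_0\in\R^m$, with weights
$\mu\in\Delta_S$ and step sizes $\gamma_t>0$, the algorithm computes
\begin{equation}
\label{eq:xgd}
  \theta_t=\theta_{t-1}-\gamma_t\nabla^{\mu}F(\theta_{t-1}),\qquad t\ge1 .
\end{equation}

\subsection{Convergence analysis}

\begin{theorem}[Convergence of XGD; \citealp{achab2023}, Theorem~4.2]
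\label{thm:main}
Suppose that Assumption~\ref{ass:slc} holds and that each $\ell_s$ is $B$-Lipschitz.
For every $\mu\in\Delta_S$, $T\ge1$ and $\eta\in\mathcal{E}(\mu)$, the
iterates~\eqref{eq:xgd} satisfy
\[
  \frac{1}{\sum_{t=1}^T\gamma_t}\sum_{t=1}^T\gamma_t\bigl(F(\theta_{t-1})-F(\eta)\bigr)
  \le\frac{\|\theta_0-\eta\|^2}{2\sum_{t=1}^T\gamma_t}
  +B^2\,\frac{\sum_{t=1}^T\gamma_t^2}{2\sum_{t=1}^T\gamma_t} .
\]
\end{theorem}

\begin{proof}
Fix $t$, write $\theta=\theta_{t-1}$, and define for $x\in\R^m$
\[
  a(x)=\frac{\|\theta-x\|^2-\|\theta_t-x\|^2}{2\gamma_t},
  \qquad
  K(x)=\sum_s p_s(\eta)\,p_s(\theta)\,e^{\ell_s(x)+a(x)} .
\]
The function $a$ is affine, so $K$ is convex by (C1). The gradient of $a$ is
$(\theta_t-\theta)/\gamma_t$, which equals $-\nabla^{\eta}F(\theta)$ by
\eqref{eq:xgd} and $\eta\in\mathcal{E}(\mu)$. Since $p_se^{\ell_s}=1$,
Definition~\ref{def:cross} gives
\[
  \nabla K(\theta)
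  =e^{a(\theta)}\sum_s p_s(\eta)\bigl(\nabla\ell_s(\theta)-\nabla^{\eta}F(\theta)\bigr)=0 .
\]
Hence, by (C2),
\[
  e^{a(\theta)-F(\eta)}=K(\theta)\le K(\eta)=e^{a(\eta)-F(\theta)} .
\]
This says $F(\theta)-F(\eta)\le a(\eta)-a(\theta)$, that is,
\[
  2\gamma_t\bigl(F(\theta_{t-1})-F(\eta)\bigr)
  \le\|\theta_{t-1}-\eta\|^2-\|\theta_t-\eta\|^2+\|\theta_t-\theta_{t-1}\|^2 .
\]
The last term is at most $\gamma_t^2B^2$, because $\nabla^{\mu}F$ is an average of
gradients of $B$-Lipschitz functions. Sum over $t=1,\dots,T$, drop the term
$-\|\theta_T-\eta\|^2$, and divide by $2\sum_{t=1}^T\gamma_t$.
\end{proof}

\begin{remark}[Scope]
The proof covers every point of $\mathcal{E}(\mu)$. It does not require
$p_s(\eta)/\sum_{s'}p_{s'}(\eta)=\mu_s$, and $\mu$ may have zero entries. Lemma~1 of
\citet{achab2023} is bypassed rather than reproved: its Kullback--Leibler terms carry
additional information, which the theorem does not use.
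\end{remark}

\section{Application: the smooth XOR loss}

We illustrate the construction on the example of \citet[Remark~5.6]{achab2023}. Let
$\sigma(u)=1/(1+e^{-u})$ and, for $x\in\R^2$, let $p_1(x)=\sigma(x_1)\sigma(x_2)$ and
$p_2(x)=\sigma(-x_1)\sigma(-x_2)$. Then
$e^{-F(x)}=\frac12\bigl(1+\tanh\frac{x_1}{2}\tanh\frac{x_2}{2}\bigr)$, so $F$ has a
saddle point at the origin. In contrast,
\[
  K(x)=e^{a(x)}\Bigl[c_1(1+e^{-x_1})(1+e^{-x_2})+c_2(1+e^{x_1})(1+e^{x_2})\Bigr],
  \qquad c_s=p_s(\eta)p_s(\theta),
\]
is visibly convex, being a positive combination of exponentials of affine functions.

Here $\nabla^{\mu}F(x)=(\sigma(x_1)-\mu_1,\ \sigma(x_2)-\mu_1)$, and one can take
$B=\sqrt2$. Since $p_1(\eta)/(p_1(\eta)+p_2(\eta))=\sigma(\eta_1+\eta_2)$, the choice
$\mu_1=\sigma(\kappa)$ with $\kappa\in\R$ makes $\mathcal{E}(\mu)$ the line
$\eta_1+\eta_2=\kappa$. Starting at the saddle point $\theta_0=0$ with
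$\gamma_t=1/\sqrt T$, Theorem~\ref{thm:main} gives
\[
  \frac1T\sum_{t=1}^TF(\theta_{t-1})
  \le F\Bigl(\frac\kappa2,\frac\kappa2\Bigr)+\frac{1+\kappa^2/4}{\sqrt T} .
\]

\section{Conclusion}

The convergence guarantee of XGD needs no generalized notion of convexity. Each
update makes the current iterate a minimizer of a convex function $K$, and the
logarithm of the inequality $K(\theta_{t-1})\le K(\eta)$ is already in telescoping
form. As in the original statement, the comparison is with the points of
$\mathcal{E}(\mu)$. How to choose $\mu$ so that this set contains a good point, a
question raised by \citet{achab2023}, is not addressed here.

\begin{thebibliography}{9}

\bibitem[Achab(2023)]{achab2023}
M.~Achab.
\newblock Beyond log-concavity: Theory and algorithm for sum-log-concave optimization.
\newblock arXiv:2309.15298, 2023.

\bibitem[Achab(2024)]{achab2024}
M.~Achab.
\newblock A Bregman firmly nonexpansive proximal operator for baryconvex optimization.
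\newblock arXiv:2411.00928, 2024.

\bibitem[Boyd and Vandenberghe(2004)]{boyd2004}
S.~Boyd and L.~Vandenberghe.
\newblock \emph{Convex Optimization}.
\newblock Cambridge University Press, 2004.

\bibitem[Dempster et~al.(1977)]{dempster1977}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin.
\newblock Maximum likelihood from incomplete data via the EM algorithm.
\newblock \emph{Journal of the Royal Statistical Society, Series B}, 39(1):1--38, 1977.

\bibitem[Kunstner et~al.(2021)]{kunstner2021}
F.~Kunstner, R.~Kumar, and M.~Schmidt.
\newblock Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence
for exponential families via mirror descent.
\newblock In \emph{AISTATS}, 2021. arXiv:2011.01170.

\bibitem[Montel(1928)]{montel1928}
P.~Montel.
\newblock Sur les fonctions convexes et les fonctions sousharmoniques.
\newblock \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} (9), 7:29--60, 1928.

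\bibitem[Shor(1985)]{shor1985}
N.~Z. Shor.
\newblock \emph{Minimization Methods for Non-Differentiable Functions}.
\newblock Springer, 1985.

\end{thebibliography}

\end{document}
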